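# A short proof of the dynamic regret bound for the discounted online Newton method

Claude

*Autonomous unpublished manuscript*

Abstract— **We give a short, self-contained proof of the dynamic regret bound of Ding, Yuan, and Jovanović for predicting time-varying ARIMA processes. Their proof reaches the ARIMA forecast through two auxiliary time series and three lemmas. We instead substitute the model equation into the forecast and observe that a weighted sum of the noise coefficients never increases. The original proof takes for granted that the resulting autoregressive coefficients lie in the domain of the algorithm. We state this condition explicitly, show that the bound is false without it, and show that it always holds on a larger cube.**

## I. Introduction

Autoregressive integrated moving average (ARIMA) models forecast a time series from its past values and past noise terms [2]. Since the noise is hidden, online methods fit a longer, purely autoregressive model. Their analysis has two parts: the algorithm must track good autoregressive forecasts, and these must approximate the ARIMA forecasts.

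For time-varying coefficients, Ding, Yuan, and Jovanović [1] bound the dynamic regret of a discounted online Newton method. Most of their proof concerns approximation. It introduces an infinite-memory series and a truncated series, each with its own loss. It then runs two inductions, one over two indices, and argues that the generating model is optimal in expectation.

**Our contribution:** We prove [1, Theorem 1], with the same constants, without any of these devices. The approximation step becomes one identity and one monotone quantity (Lemma 3). It applies to every admissible comparator and needs neither independent nor zero-mean noise. We also prove the tracking step in full, so that Section IV invokes no result from online learning.

One hypothesis needs to be written out. The proof of [1, Lemma 3] uses that the approximating autoregressive parameter belongs to the domain of the algorithm, and we include this in Assumption 2. Section V shows that no proof can dispense with it.

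**Related work:** The approximation argument in [1], including its decay rate, comes from Anava et al. [3]. Versions of it appear in references [4], [5], and reference [5] remarks that the domain should be large enough to contain an approximating model. Back-substitution is the classical way to invert a moving average [2]; explicit solutions of time-varying ARMA recursions are given in reference [6]. Our simplification is to apply it to the comparator's forecast and keep the exact remainder.

The tracking step is not new. It is the potential argument of Hazan, Agarwal, and Kale [7], with a moving comparator as in reference [8] and discounting as in references [1], [9]. We arrange it around a tangent inequality and a rank-one determinant identity, as reference [10] does for static regret. Reference [11] simplifies dynamic regret proofs for a different family of discounted methods, based on follow-the-regularized-leader.

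**Paper outline:** Section II sets up the problem, and Section III states the algorithm and the theorem. Section IV contains the entire proof. Section V examines the domain, and Section VI concludes.

## II. Online ARIMA Prediction

### A. ARIMA Model

Let $Y_t:=\nabla^dX_t$ be the $d$th difference of the observed series. The model is

$$Y_t=\sum_{i=1}^p\alpha_t^iY_{t-i}+\sum_{j=1}^q\beta_t^j\epsilon_{t-j}+\epsilon_t,\tag{1}$$

with nonrandom coefficients $(\alpha_t,\beta_t)$ and noise $\epsilon_t$. We take (1) to hold at all integer times, which includes a series that vanishes before time 1. Remark 2 treats arbitrary initial data.

### B. Online ARIMA Prediction

Forecasting $Y_t$ by $y$ costs

$$f_t(y):=\ell_t\Big(X_t,\;y+\sum_{k=0}^{d-1}\nabla^kX_{t-1}\Big).$$

Fix an integer $m\ge0$, and set $n:=p+m$ and $u_t:=(Y_{t-1},\dots,Y_{t-n})$. The losses of an autoregressive model and of an ARIMA model are

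$$\ell_t(\theta):=f_t(\theta^\top u_t),\qquad \ell_t(\alpha,\beta):=f_t\big(F_t(\alpha,\beta)\big),$$

where $F_t(\alpha,\beta):=\sum_i\alpha^iY_{t-i}+\sum_j\beta^j\epsilon_{t-j}$.

For a given $\xi\in(0,1)$, the admissible coefficients form the set

$$\mathcal K:=\{(\alpha,\beta):\ \|\alpha\|_\infty\le1,\ \|\beta\|_1\le1-\xi\}.$$

The dynamic regret of the learner's choices $\hat\theta_t$ against a comparator $(\alpha_t^\star,\beta_t^\star)\in\mathcal K$ is

$$\mathcal R_T:=\sum_{t=1}^T\big(\ell_t(\hat\theta_t)-\ell_t(\alpha_t^\star,\beta_t^\star)\big).\tag{2}$$

In the definition of regret in [1], the comparator minimizes the realized loss of each round; in the proof there, it minimizes the expected loss. We cover both by allowing any comparator, random or not.

The approximating autoregressive model is obtained as follows. Start from the expression $F_t(\alpha_t^\star,\beta_t^\star)$ and, for $s=t-1,\dots,t-m+1$ in this order, substitute

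$$\epsilon_s=Y_s-\sum_{i=1}^p\alpha_s^iY_{s-i}-\sum_{j=1}^q\beta_s^j\epsilon_{s-j}.\tag{3}$$

Collecting terms gives the identity

$$F_t(\alpha_t^\star,\beta_t^\star)=\theta_t^\top u_t+e_t,\qquad e_t=\sum_{k\ge m}w_t^k\epsilon_{t-k},\tag{4}$$

where the last sum involves only $q$ consecutive lags. This defines the parameter $\theta_t\in\mathbb R^n$. When the comparator is the generating model, $\theta_t^\top u_t$ is the truncated forecast [1, (13a)].

## III. Main Results

### A. Discounted Online Newton Method

The algorithm of [1] has a domain $\mathcal S$ and parameters $\eta,\epsilon>0$ and $\gamma\in(0,1)$. It starts from $\hat\theta_1\in\mathcal S$ and $P_0=\epsilon I$. In round $t$ it forecasts $Y_t$ by $\hat\theta_t^\top u_t$, computes $g_t:=\nabla\ell_t(\hat\theta_t)$, and sets

$$P_t=(1-\gamma)P_0+\gamma P_{t-1}+g_tg_t^\top,\tag{5}$$

$$\hat\theta_{t+1}=\Pi_{\mathcal S}^{P_t}\big(\hat\theta_t-\eta^{-1}P_t^{-1}g_t\big).\tag{6}$$

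Here $\Pi_{\mathcal S}^P$ projects onto $\mathcal S$ in the norm $\|z\|_P:=(z^\top Pz)^{1/2}$.

### B. Dynamic Regret Bound

*Assumption 1 (The model):* For all $t$, $(\alpha_t,\beta_t)\in\mathcal K$ and $\mathbb E|\epsilon_t|\le M$.

*Assumption 2 (The domain and the loss):* The following hold on every sample path.

(i) The domain $\mathcal S$ is compact and convex, has diameter $D$, and contains the parameters $\theta_1,\dots,\theta_T$. In [1], $\mathcal S=[-1,1]^n$.

(ii) Each $f_t$ is $L$-Lipschitz on the range of the forecasts, and $e^{-\rho\ell_t(\theta)}$ is concave on $\mathcal S$, where $\rho>0$.

(iii) $\|\nabla\ell_t(\theta)\|\le G$ on $\mathcal S$.

(iv) There are minimizers $\phi_t\in\operatorname{argmin}_{\theta\in\mathcal S}\ell_t(\theta)$ with $\sum_{t=2}^T\|\phi_t-\phi_{t-1}\|\le V$.

**Theorem 1 (Dynamic regret bound):** Under Assumptions 1 and 2, run (5)–(6) with $\eta\le\frac12\min(1/(4GD),\rho)$ and $m\ge q\log_{1-\xi}(1/(TML))$. On every sample path,

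$$\mathcal R_T\le-b_1T\log\gamma-b_1\log(1-\gamma)+\frac{b_2}{1-\gamma}V+b_3,\tag{7}$$

where

$$b_1=\frac{p+m}{2\eta},\qquad b_2=2\eta D(\epsilon+G^2),\qquad b_3=b_1\log\Big(1+\frac{G^2}{\epsilon}\Big)+\frac{\eta D^2\epsilon}{2}+C.$$

The term $C:=L\sum_{t=1}^T|e_t|$ satisfies:

(a) $\mathbb E\,C\le1$ if the comparator is nonrandom;

(b) $C\le1$ for every comparator if $|\epsilon_t|\le M$ for all $t$;

(c) $\mathbb E\,C\le q$ in all cases.

*Remark 1:* Both readings of [1, Theorem 1] follow, with the absolute constant equal to 1. Part (a) gives the bound in expectation against the minimizers of the expected loss. Part (b) gives it on every path against the minimizers of the realized loss, under the noise bound invoked in [1, (21)]. Part (c) adds realized minimizers with unbounded noise, a case that the argument in [1] does not treat.

## IV. Proof of Theorem 1

We first compare the learner with the minimizers $\phi_t$. Put $\kappa:=(\epsilon+G^2)/(1-\gamma)$ and $r_t:=\ell_t(\hat\theta_t)-\ell_t(\phi_t)$.

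**Lemma 2:** Under the hypotheses of Theorem 1,

$$\sum_{t=1}^Tr_t\le\frac n{2\eta}\Big(\log\frac\kappa\epsilon-T\log\gamma\Big)+\eta\kappa DV+\frac{\eta D^2\epsilon}2.$$

*Proof:* By (5), $P_t=\epsilon I+\sum_{s=1}^t\gamma^{t-s}g_sg_s^\top$. Hence $\epsilon I\preceq P_t\preceq\kappa I$ and, by (5) again,

$$\gamma P_{t-1}\preceq P_t-g_tg_t^\top\preceq P_{t-1}.\tag{8}$$

With $\phi_{T+1}:=\phi_T$, define

$$E_t:=\eta^2\|\hat\theta_t-\phi_t\|_{P_{t-1}}^2,\qquad x_t:=\eta\,g_t^\top(\hat\theta_t-\phi_t),\qquad h_t:=g_t^\top P_t^{-1}g_t.$$

Since $2\eta\le\rho$, the function $e^{-2\eta\ell_t}$ is concave. Its tangent at $\hat\theta_t$ gives $e^{2\eta r_t}\le1+2x_t$, so

$$2\eta r_t\le\log(1+2x_t)\le2x_t-x_t^2.\tag{9}$$

For the last step, note that $|x_t|\le\eta GD\le1/8$. On this range, the derivative $2x(1-2x)/(1+2x)$ of $2x-x^2-\log(1+2x)$ has the sign of $x$.

The projection in (6) does not increase the $P_t$-distance to $\phi_t$. Expanding the square and using the right half of (8), then (9), we get

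$$\eta^2\|\hat\theta_{t+1}-\phi_t\|_{P_t}^2\le E_t+x_t^2-2x_t+h_t\le E_t-2\eta r_t+h_t.$$

The gradient of $z\mapsto\|\hat\theta_{t+1}-z\|_{P_t}^2$ has norm at most $2\kappa D$ on $\mathcal S$. Therefore

$$2\eta r_t\le E_t-E_{t+1}+h_t+2\eta^2\kappa D\|\phi_{t+1}-\phi_t\|.\tag{10}$$

The left half of (8) and the rank-one determinant identity give

$$\gamma^n\det P_{t-1}\le\det(P_t-g_tg_t^\top)=(1-h_t)\det P_t\le e^{-h_t}\det P_t.$$

Multiplying over $t$ yields $\sum_th_t\le n\log(\kappa/\epsilon)-nT\log\gamma$. Now sum (10), using $E_1\le\eta^2\epsilon D^2$ and $E_{T+1}\ge0$. ∎

The next lemma is the whole approximation argument.

**Lemma 3:** The coefficients in (4) satisfy $\|w_t\|_1\le(1-\xi)^{m/q}$. (If $q=0$, there is no remainder.)

*Proof:* Let $\mu:=(1-\xi)^{-1/q}>1$. Every admissible $\beta$ satisfies

$$\sum_{j=1}^q|\beta^j|\mu^j\le(1-\xi)\mu^q=1.\tag{11}$$

At any stage of the substitution, let $w^k$ be the coefficient of $\epsilon_{t-k}$, and put $W:=\sum_k|w^k|\mu^k$. Initially $w=\beta_t^\star$, so $W\le1$ by (11). Substituting for $\epsilon_{t-k}$ removes $|w^k|\mu^k$ from $W$ and adds at most

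$$|w^k|\sum_{j=1}^q|\beta_{t-k}^j|\mu^{k+j}\le|w^k|\mu^k.$$

Thus $W$ never increases. At the end only lags $k\ge m$ remain, so $\mu^m\|w_t\|_1\le W\le1$. ∎

*Proof of Theorem 1:* Since $\theta_t\in\mathcal S$ and $f_t$ is $L$-Lipschitz, (4) gives

$$\ell_t(\phi_t)\le\ell_t(\theta_t)\le\ell_t(\alpha_t^\star,\beta_t^\star)+L|e_t|.$$

Hence $\mathcal R_T\le\sum_tr_t+C$, and Lemma 2 yields (7), even with $b_2/2$ in place of $b_2$.

By Lemma 3 and the choice of $m$, $\|w_t\|_1\le1/(TML)$. In case (a) the vector $w_t$ is nonrandom, so $L\,\mathbb E|e_t|\le LM\|w_t\|_1\le1/T$. In case (b) the same bound holds without the expectation. In general, $e_t$ has $q$ terms with coefficients of modulus at most $1/(TML)$, so $L\,\mathbb E|e_t|\le q/T$. Summing over $t$ proves (a)–(c). ∎

*Remark 2:* Suppose that (1) holds only for $t\ge1$, with arbitrary initial values and initial noise obeying the same bound. Stop the substitution at $s=1$. Lemma 3 then holds with $\min(m,t)$ in place of $m$. Since $\sum_{t\ge1}(1-\xi)^{t/q}\le q/\xi$, the bounds on $C$ are multiplied by at most $1+qLM/\xi$. The same geometric series is absorbed into the $O(1)$ of [1, Lemma 4].

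## V. Choice of the Domain

This section is not needed for Theorem 1. It examines the inclusion $\theta_t\in\mathcal S$, which is automatic on a cube of half-width $1/\xi$.

**Proposition 4:** Under Assumption 1,

$$\|\theta_t\|_\infty\le\|\alpha_t^\star\|_\infty+\|\beta_t^\star\|_1/\xi\le1/\xi.$$

*Proof:* Let $\theta$ and $w$ be the current coefficients during the substitution. Substituting for $\epsilon_{t-k}$ changes each entry of $\theta$ by at most $|w^k|$ and lowers $\|w\|_1$ by at least $\xi|w^k|$. Thus $\|\theta\|_\infty+\|w\|_1/\xi$ never increases. ∎

On the unit cube the inclusion can fail, since $\theta_t^1=\alpha_t^{\star,1}+\beta_t^{\star,1}$ when $m\ge2$. The regret bound can then fail as well.

**Proposition 5:** Let $p=d=q=1$, $\xi=1/2$, and $\mathcal S=[-1,1]^n$, and use the squared loss. For every $T\ge2$ there is a model with independent, zero-mean noise bounded by 1 that satisfies Assumptions 1 and 2, except for $\theta_t\in\mathcal S$, and has the following properties as $T\to\infty$.

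(i) Every sequence $\hat\theta_t\in\mathcal S$ has $\mathcal R_T=\Omega(T/\log T)$ on every path, against the minimizers of either the realized or the expected loss.

(ii) For an admissible choice of parameters, the right side of (7) is $C+O(\sqrt T\log^{3/2}T)$.

Thus (7) cannot hold there with a constant $C$. The construction is in the Appendix.

## VI. Concluding Remarks

The dynamic regret bound of [1] follows from the one-step inequality (10) and the monotonicity of one weighted sum. Keeping the exact remainder in (4) makes the auxiliary time series unnecessary and confines probability to the last lines of the proof. The same substitution also identifies a domain on which the bound holds for every admissible model.

## Appendix

### Proof of Proposition 5

Take $M=1$, $L=12$, $m=\lceil\log_2(12T)\rceil$, and $n=m+1$. Let $y_k:=(2k+1)2^{-k}$. Then

$$y_0=1,\qquad y_1=\tfrac32,\qquad y_k=y_{k-1}-\tfrac14y_{k-2}\ \ (k\ge2),\qquad\sum_{k\ge0}y_k=6.$$

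*The model.* Let the series and the noise vanish before time 1. Divide the later times into blocks with positions $k=0,\dots,2n-1$. In each block, the noise is a fresh uniform random sign $\sigma$ at position 0 and is zero elsewhere. Choose

$$(\alpha_t,\beta_t)=\begin{cases}(1,\,1/2),&k=1,\\ (y_k/y_{k-1},\,0),&2\le k<n,\\ (0,\,0),&\text{otherwise.}\end{cases}$$

These pairs lie in $\mathcal K$. They generate $Y_t=\sigma y_k$ for $k<n$ and $Y_t=0$ for $k\ge n$. In particular, $|Y_t|+\|u_t\|_1\le6$, and every forecast from $\mathcal S$ or $\mathcal K$ has error at most 6. Assumption 2 (ii, iii) therefore holds with $L=12$, $G=72$, and $\rho=1/72$.

*The regret.* At position 0 all forecasts of $Y_t$ equal zero. At every other position the generating model has zero loss. It therefore minimizes the loss on every path, and hence also in expectation. At position 1 we have $u_t=(\sigma,0,\dots,0)$ and $Y_t=3\sigma/2$, so every $\theta\in\mathcal S$ loses at least $1/4$. Thus $\mathcal R_T\ge\frac14\lfloor T/(2n)\rfloor$, which proves (i).

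*The path length.* The vector $\phi:=(1,-1/4,0,\dots,0)$ minimizes $\ell_t$ over $\mathcal S$ at positions 0 and 1. It has zero loss at all other positions except $n$ and $n+1$, where its error is at most $y_n<1$.

At those two positions, $u_t$ has an entry $3\sigma/2$ in a coordinate where $\phi$ vanishes. Changing that coordinate of $\phi$ by at most $y_n$ gives a point of $\mathcal S$ with zero loss. There are at most $2T/n$ such rounds, so these minimizers have path length at most

$$4Ty_n/n\le12T\,2^{-n}\le1/2.$$

Finally, take $V=1/2$, $D=2\sqrt n$, $\eta=1/(8GD)$, $\epsilon=1$, and $\gamma=1-T^{-1/2}$. Then $b_1=O(n^{3/2})$, $b_2=O(1)$, and $b_3=C+O(n^{3/2})$, which proves (ii). ∎
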